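# Provable recovery of invisible singularities by a convolutional network: A sharp dimension threshold in limited-angle tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an unrolled convolutional neural network (CNN) that recovers wavelet coefficients from limited-angle Radon data as stably, up to a constant, as if all angles had been measured. The guarantee covers every image whose nonzero Daubechies coefficients are located on a set of dimension $\alpha<1$, and the angular range may be arbitrarily narrow. The network is a variant of ΨDONet with one hidden layer per block. Neither the size of its filters nor the constant depends on the resolution $2^{-J}$ or on the number of nonzero coefficients.

The threshold is sharp. For wavelets with $r$ vanishing moments, the best Lipschitz constant of the inverse problem jumps from order $2^{J/2}$ for $\alpha<1$ to order $2^{(r+1/2)J}$ at $\alpha=1$, which is its order with no prior at all. Sparse regularization does not share this stability. For $r\ge2$ we exhibit images of bounded sparsity, and noisy data, on which $\ell^1$ regularization and ISTA make an error of order one while the error of the network is exponentially small in $J$.

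## 1 Introduction

Microlocal analysis divides the singularities of an object into those that a tomographic device can see and those that it cannot. The basic example is the limited-angle Radon transform

$$R_\Gamma u(\theta,y)=\int_{\mathbb R}u(y\omega_\theta+y'\omega_\theta^\perp)\,dy',\qquad \omega_\theta=(\cos\theta,\sin\theta),\quad |\theta|\le\Gamma<\frac\pi2 .$$

An edge is visible when its normal is parallel to a measured direction $\omega_\theta$ [19]. The singular values of $R_\Gamma$ decay exponentially [12], whereas the full transform loses only half a derivative [18]. A useful reconstruction in limited-angle computed tomography (LA-CT) must therefore rely on prior information.

A standard prior is wavelet sparsity, imposed through an $\ell^1$ penalty and the Iterative Soft Thresholding Algorithm (ISTA) [11]. Bubba, Galinier, Lassas, Prato, Ratti and Siltanen [4] showed that the iterations of ISTA for LA-CT are the layers of a CNN. By learning small corrections to its filters they obtained ΨDONet, which clearly outperforms ISTA in their experiments. Their convergence theorem, however, bounds the error of the optimal network by that of ISTA. It rests on the linear rate of [13], whose constant is not quantified. This leaves two questions open. Can a network with small filters stably recover what is invisible? Can it provably do better than the regularization from which it was derived?

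Related work gives partial information. Curvelet regularization sets the invisible coefficients to zero [14], and the networks of [3, 5] infer them from training data. The analysis in [6] explains how ΨDONet can create invisible edges, but does not predict their location. The uniform recovery estimates of [1, 2, 20] use a two-sided comparison of the forward map with a diagonal operator, such as the half-derivative estimate, which fails for $R_\Gamma$. The guarantees for learned ISTA [15] proved in [8] assume an incoherent matrix.

We answer both questions affirmatively for a network that we call ΨDONet-C, in which the correction passes through a clipping layer. Our prior is geometric: at every scale, the nonzero coefficients in a window of $\rho\times\rho$ cells occupy at most $K\rho^\alpha$ cells. At resolution $2^{-J}$ this allows on the order of $2^{\alpha J}$ coefficients. There are three results.

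- For $\alpha<1$, a fixed finite set of weights recovers every coefficient to accuracy $O(2^{J/2}\delta)$ from data with noise level $\delta$, and each block halves the error bound (Theorem 4.2). This order is optimal even for full-angle data.
- The inverse problem has a phase transition at $\alpha=1$, where the prior stops improving the worst-case conditioning (Theorem 3.3).
- For $r\ge2$, the worst-case noise amplification of $\ell^1$ regularization on images of bounded sparsity is almost that of unregularized least squares. Tuning the thresholds and stable step sizes of ISTA does not help (Theorem 5.1).

The mechanism is aliasing. A compactly supported scaling function repeats part of the invisible spectrum inside the visible cone. We use this to express each coefficient as an average of measurements along many horizontal lines. Finer wavelets corrupt some of these lines, but a set of dimension less than one meets few of them, and clipping limits their effect.

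Several ingredients are borrowed. Clipping is Huber's device from robust statistics [16]. The induction with decreasing thresholds and no false positives follows [8]. The negative result uses the classical null space obstruction to $\ell^1$ recovery [9]; failures of the Lasso on other ill-conditioned designs are studied in [17]. Theorem 3.3 is related in spirit to the fractal uncertainty principle [7], although here the unobserved frequencies fill a cone and are not porous.

Section 2 fixes the setting. Section 3 develops the aliasing argument and proves the phase transition. Section 4 defines and analyzes the network, and Section 5 compares it with ISTA. Limitations are discussed in Section 6, and two proofs are deferred to the appendices.

## 2 Theoretical background

Functions on the spatial domain are real valued, and $\hat u(\xi)=\int u(x)e^{-\mathrm ix\cdot\xi}dx$. Unless stated otherwise, $c$ and $C$ depend only on $r,\Gamma,\alpha$, and $C_*$ denotes a quantity of the form $CK^C$. These may change from line to line. None of them depends on $J$.

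### 2.1 The limited-angle transform

Let $Y=L^2([-\Gamma,\Gamma]\times\mathbb R)$, and let $\mathcal C=\{\xi:|\xi_2|\le|\xi_1|\tan\Gamma\}$ be the visible cone. For $u,v\in L^1\cap L^2$, the Fourier slice theorem [18] gives

$$\langle R_\Gamma u,R_\Gamma v\rangle_Y=\frac1{2\pi}\int_{\mathcal C}\hat u\,\overline{\hat v}\,\frac{d\xi}{|\xi|}. \tag{2.1}$$

The normal operator $R_\Gamma^*R_\Gamma$ is convolution with an even kernel $\kappa$, homogeneous of degree $-1$, with $0\le\kappa(x)\le1/|x|$. Our convention differs from that of [4] only by an exchange of coordinates.

### 2.2 Daubechies wavelets in 2D

Let $\phi,\psi$ be the Daubechies scaling function and wavelet of order $r\ge1$. The case $r=1$ is the Haar system. We use the following facts from [10, Chapters 5–7].

Both functions are bounded and supported in $[0,2r-1]$, and they are Hölder continuous if $r\ge2$. The wavelet has $r$ vanishing moments, and

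$$\int\phi=\sum_n\phi(\cdot-n)=\sum_n|\hat\phi(\cdot+2\pi n)|^2=1 .$$

Moreover $\hat\phi(\xi)=\prod_{j\ge1}m_0(2^{-j}\xi)$ with $|m_0(\xi)|^2+|m_0(\xi+\pi)|^2=1$. The filter $m_0$ is $((1+e^{-\mathrm i\xi})/2)^r$ times a trigonometric polynomial without real zeros. Consequently

$$\hat\phi(\xi)=\Big(\frac{1-e^{-\mathrm i\xi}}{\mathrm i\xi}\Big)^r\Theta(\xi),\qquad \sum_{n\ne0}|\hat\phi(\xi+2\pi n)|^2=1-|\hat\phi(\xi)|^2\le C|\xi|^{2r}, \tag{2.2}$$

where $\Theta$ is smooth and has no real zeros.

The four types are $\Psi^{(\mathrm v)}=\phi\otimes\psi$, $\Psi^{(\mathrm h)}=\psi\otimes\phi$, $\Psi^{(\mathrm d)}=\psi\otimes\psi$ and $\Psi^{(\mathrm f)}=\Phi=\phi\otimes\phi$. For some $\sigma_0\in(0,1]$, also in the Haar case,

$$\|\Psi^{(t)}(\cdot+y)-\Psi^{(t)}\|_{L^3}\le C|y|^{\sigma_0}. \tag{2.3}$$

For $I=(j,k,t)$ put $\psi_I=2^j\Psi^{(t)}(2^j\cdot-k)$. With $j\ge0$, $k\in\mathbb Z^2$, and type $\mathrm f$ allowed only at level $j=0$, these functions form an orthonormal basis of $L^2(\mathbb R^2)$. Those of level less than $i$ span the space $V_i$, which also has the orthonormal basis $\Phi_{i,\nu}=2^i\Phi(2^i\cdot-\nu)$.

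If $f$ is a sum of wavelets of level $j$ and of types other than $\mathrm f$, then

$$\|R_\Gamma f\|_Y\le C2^{-j/2}\|f\|_{L^2}. \tag{2.4}$$

This follows from (2.1) by scaling and periodization, because $\sum_\nu|\hat\Psi^{(t)}(\xi+2\pi\nu)|^2/|\xi+2\pi\nu|$ is bounded. The same estimate holds for the full transform.

Fix $J\ge2$ and $\Omega=(0,1)^2$. Let $\mathcal I_J$ consist of the indices with $j<J$ whose box $2^{-j}(k+[0,2r-1]^2)$ meets $\Omega$, and let $p=\#\mathcal I_J\le C4^J$. We write

$$Wu=(\langle u,\psi_I\rangle)_{I\in\mathcal I_J},\qquad A=R_\Gamma W^*:\mathbb R^p\to Y .$$

Vectors are extended by zero outside $\mathcal I_J$.

### 2.3 Sparse regularization and thin supports

Let $S_\gamma(x)=\operatorname{sign}(x)(|x|-\gamma)_+$, applied componentwise. Given data $m\in Y$, ISTA with layer-dependent parameters is

$$w^{(0)}=0,\qquad w^{(n+1)}=S_{\gamma_n}\big(w^{(n)}+\tau_nA^*(m-Aw^{(n)})\big), \tag{2.5}$$

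where $\gamma_n\ge0$ and $0\le\tau_n\le2/\|A\|^2$. Suitable constant parameters give the usual method for minimizing $\|Aw-m\|_Y^2+\lambda\|w\|_1$.

We now define the prior. The *anchor* of $I=(j,k,t)$ is the point $x_I=2^{-j}k$. A *cell* of level $i\in\mathbb Z$ is a square $2^{-i}(\nu+[0,1)^2)$ with $\nu\in\mathbb Z^2$.

**Definition 2.1.** Let $K\ge1$ and $\alpha>0$. A set $S\subset\mathcal I_J$ is *$(K,\alpha)$-thin* if, for every $i\in\mathbb Z$, every $\rho\ge1$ and every axis-parallel square $Q$ of side $\rho2^{-i}$, the anchors of $S$ lying in $Q$ occupy at most $K\rho^\alpha$ cells of level $i$. We denote by $\Sigma_J(K,\alpha)$ the set of vectors with $(K,\alpha)$-thin support.

This is the covering condition that defines Assouad dimension. Every $s$-sparse vector belongs to $\Sigma_J(s,\alpha)$, but the class is much larger. For example, one may activate all wavelets whose boxes meet a fixed Cantor set of Assouad dimension less than $\alpha$, with $K$ independent of $J$.

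With $Q$ as in the definition, at most $4K\rho^\alpha$ indices of $S$ have level $i$ and anchor in $Q$. Hence, if $e\in\Sigma_J(K,\alpha)$ and $f_i$ is the level-$i$ part of $f=W^*e$,

$$\|f_i\|_{L^\infty}\le C2^i\|e\|_\infty,\qquad \int_Q|f_i|\le CK\rho^\alpha2^{-i}\|e\|_\infty . \tag{2.6}$$

## 3 Aliasing and invisible singularities

### 3.1 A convolutional interpretation of aliasing

For a sequence on $\mathbb Z^2$, let $(\nabla c)_\nu=c_\nu-c_{\nu-(1,0)}$ be its horizontal difference.

**Lemma 3.1.** *There is a real Schwartz function $G$, with $\hat G$ compactly supported in the interior of $\mathcal C$, such that the functions $G_{i,\nu}=2^iG(2^i\cdot-\nu)$ satisfy*

$$\Big\langle\sum_{\nu'}c_{\nu'}\Phi_{i,\nu'},\,G_{i,\nu}\Big\rangle=(\nabla^rc)_\nu \tag{3.1}$$

*for every finitely supported $c$. Moreover, for $f\in L^1\cap L^2$ and every integer $i_1$,*

$$\sum_{i\le i_1}\sum_\nu|\langle f,G_{i,\nu}\rangle|^2\le C2^{i_1}\|R_\Gamma f\|_Y^2 . \tag{3.2}$$

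*Proof.* Take an even real $\chi\in C_c^\infty(-2\pi,2\pi)$ with $\sum_n\chi(\cdot+2\pi n)=1$, and an integer $l_0$ with $(l_0-1)\tan\Gamma>1$. The $2\pi$-translates of

$$\chi_0=\tfrac12\big(\chi(\cdot-2\pi l_0)+\chi(\cdot+2\pi l_0)\big)$$

also sum to one. Define

$$\overline{\hat G(\xi)}=\frac{(\mathrm i\xi_1)^r\chi_0(\xi_1)}{\Theta(\xi_1)}\cdot\frac{\chi(\xi_2)}{\hat\phi(\xi_2)} .$$

By (2.2) this function is smooth. It is Hermitian symmetric and has the required support. Furthermore

$$\hat\Phi\,\overline{\hat G}=(1-e^{-\mathrm i\xi_1})^r\chi_0(\xi_1)\chi(\xi_2).$$

The periodization of this product is $(1-e^{-\mathrm i\xi_1})^r$, the symbol of $\nabla^r$. This proves (3.1).

Cover $\operatorname{supp}\hat G$ by finitely many squares of side $2\pi$ and apply Parseval's identity on each. This gives

$$\sum_\nu|\langle f,G_{i,\nu}\rangle|^2\le C\int_{2^i\operatorname{supp}\hat G}|\hat f|^2 .$$

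For $i\le i_1$ these regions have bounded overlap and lie in $\mathcal C\cap\{|\xi|\le C2^{i_1}\}$. Now (3.2) follows from (2.1). ∎

### 3.2 An example: the Haar system

For $r=1$, an element of $V_i$ is a pixel image, and (3.1) measures its jumps across vertical pixel boundaries. Adding these jumps along a row returns the pixel values. It therefore also locates the horizontal edges, which are invisible.

On the full grid the sum has $2^J$ terms and amplifies the noise accordingly. For a thin image we shall use a grid only a fixed factor finer than the wavelet being sought, and sum over a fixed number of pixels. The image is not a pixel image on that grid, since it may contain finer wavelets. The next subsection shows that these affect only a small fraction of the rows.

### 3.3 Splitting a coefficient into lines

Fix $0<\alpha<1$ and $K\ge1$. Let $M$ be the least power of two with

$$M^{1-\alpha}\ge C_0K,\qquad\text{and put}\qquad P=\lceil5(1-\alpha)^{-2}\rceil,\quad 2^L=M^P. \tag{3.3}$$

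The constant $C_0\ge2$ will be chosen large in terms of $r,\Gamma,\alpha$. In estimates that display $M$, the constants $C$ do not depend on $C_0$. Note that $K\le M$.

Fix a type $t$ and write $\Psi^{(t)}=a\otimes b$. The filters below depend on $t$, which we suppress. With $T_ya=a(\cdot-y)$, set

$$a^\sharp=\frac1M\sum_{y=1}^M(1-T_y)^ra=a-\sum_{n=1}^{rM}\mu_nT_na .$$

Then $|\mu_n|\le2^r/M$ and $\|a^\sharp\|_{L^1}+\|a^\sharp\|_{L^\infty}\le C$.

Let $\mathcal L=\{l\in\mathbb Z:|l|\le2r2^L\}$. Expanding at level $L$ gives

$$a=\sum_{n\in\mathcal L}a_n\,\phi(2^L\cdot-n),\qquad b=\sum_{l\in\mathcal L}D_l\,2^L\phi(2^L\cdot-l),$$

with $|a_n|\le C$ and $|D_l|\le C2^{-L}$. In particular $\sum_l|D_l|\le C$.

For $I=(j,k,t)$ and a *line* $l\in\mathcal L$, define

$$g_{I,l}(x)=2^{j+L}a^\sharp(2^jx_1-k_1)\,\phi\big(2^L(2^jx_2-k_2)-l\big),\qquad F_{I,l}(f)=\langle f,g_{I,l}\rangle .$$

Write $I+n=(j,k+(n,0),t)$. By orthonormality, for $f=W^*e$,

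$$e_I=\sum_{l\in\mathcal L}D_lF_{I,l}(f)+\sum_{n=1}^{rM}\mu_ne_{I+n}. \tag{3.4}$$

We next replace $F_{I,l}$ by a functional that uses only visible frequencies. Define a filter $B$ by

$$\sum_nB_nz^n=\Big(\sum_na_nz^n\Big)\frac{(-1)^r}{M}\sum_{y=1}^M\big(z+z^2+\dots+z^{y2^L}\big)^r .$$

It is supported in $|n|\le3rM2^L$, and

$$\|B\|_1\le C2^L(M2^L)^r\le CM^{P_1},\qquad P_1=(P+1)(r+1). \tag{3.5}$$

Put

$$Z_{I,l}(f)=\sum_nB_n\big\langle f,G_{j+L,\,2^Lk+(n,l)}\big\rangle .$$

Since $-(z+\dots+z^d)(1-z^{-1})=1-z^d$, the coefficients of $(1-z^{-1})^r\sum_nB_nz^n$ are those of $g_{I,l}$ in the system $\Phi_{j+L,2^Lk+(n,l)}$. Thus (3.1) gives

$$Z_{I,l}(\psi_{I'})=F_{I,l}(\psi_{I'})\qquad\text{if $I'$ has level less than } j+L. \tag{3.6}$$

For all other $I'$ we have $F_{I,l}(\psi_{I'})=0$, because $g_{I,l}\in V_{j+L}$.

**Proposition 3.2.** *Let $S$ be $(K,\alpha)$-thin. For every $I\in\mathcal I_J$ there is a set $\mathcal B_I\subset\mathcal L$ of blocked lines with*

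$$\#\mathcal B_I\le C2^LM^{-2/(1-\alpha)}, \tag{3.7}$$

*such that the matrix*

$$\mathcal E_{I,I'}=\sum_{l\in\mathcal L\setminus\mathcal B_I}|D_l|\,\big|Z_{I,l}(\psi_{I'})-F_{I,l}(\psi_{I'})\big|,\qquad I\in\mathcal I_J,\ I'\in S,$$

*has all row sums and all column sums at most $CK/M$.*

*Proof.* Fix $I=(j,k,t)$. Call $\nu'\in\mathbb Z^2$ occupied if the corresponding cell of level $j+L$ contains an anchor of $S$. Call $l$ blocked if some point $2^Lk+(n,l)$ with $|n|\le3rM2^L$ is at $\ell^\infty$-distance less than $M$ from an occupied point.

The occupied points that matter lie in a square of side $CM2^L$. There are at most $CK(M2^L)^\alpha$ of them, and each blocks at most $2M$ lines. Hence

$$\#\mathcal B_I\le CM^32^{\alpha L}=C2^LM^{3-(1-\alpha)P}.$$

This proves (3.7), since $(1-\alpha)P\ge3+2/(1-\alpha)$.

By (3.6), only indices $I'$ of level $j+L+d$ with $d\ge0$ contribute to $\mathcal E$. Suppose that $x_{I'}$ lies in the cell $\nu'$ of level $j+L$. Since $\|\psi_{I'}\|_{L^1}\le C2^{-j-L-d}$ and $G$ is a Schwartz function,

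$$|\langle\psi_{I'},G_{j+L,\nu}\rangle|\le C2^{-d}(1+|\nu-\nu'|)^{-P_1-3}.$$

On an unblocked line, every point $\nu$ used by $Z_{I,l}$ satisfies $|\nu-\nu'|\ge M$.

For fixed $d$, each cell contains the anchors of at most $4K2^{\alpha d}$ such indices. A row sum is therefore at most

$$C\|B\|_1\sum_{d\ge0}K2^{(\alpha-1)d}\sum_{|\nu|\ge M}|\nu|^{-P_1-3}\le CK/M .$$

For a column sum, fix $I'$ and then $d,t,l,n$. This determines $j$ and $\nu'$, and the points $\nu=2^Lk+(n,l)$ are distinct as $k$ varies. The sum over those $k$ for which $l$ is unblocked is at most $C2^{-d}M^{-P_1-1}$. Summing over $d,t,l,n$ with the weights $|D_l||B_n|$ gives $C/M$. ∎

### 3.4 A sharp threshold for stability

Define

$$\operatorname{Lip}_J(K,\alpha)=\sup\left\{\frac{\|e\|_2}{\|Ae\|_Y}:0\ne e\in\Sigma_J(K,\alpha)\right\}.$$

The difference of two elements of $\Sigma_J(K,\alpha)$ belongs to $\Sigma_J(2K,\alpha)$, so these numbers govern the Lipschitz stability of LA-CT on the class.

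**Theorem 3.3.**

*(i) If $0<\alpha<1$, then*

$$c\,2^{J/2}\le\operatorname{Lip}_J(K,\alpha)\le C_*2^{J/2}.$$

*(ii) If $\alpha\ge1$ and $K\ge3$, then*

$$c\,2^{(r+1/2)J}\le\operatorname{Lip}_J(K,\alpha)\le C2^{(r+1/2)J}.$$

*The last upper bound remains valid when the supremum is taken over all nonzero $e\in\mathbb R^p$.*

*Proof.* Part (ii) is proved in Appendix A. The lower bound in (i) is (2.4) applied to one wavelet of level $J-1$.

For the upper bound, let $e$ have thin support $S$. Put $f=W^*e$ and $g_I=\sum_{l\in\mathcal B_I}D_lg_{I,l}$. For $I\in S$, identity (3.4) becomes

$$e_I=\sum_{l\notin\mathcal B_I}D_lZ_{I,l}(f)+\sum_n\mu_ne_{I+n}+\sum_{l\notin\mathcal B_I}D_l(F_{I,l}-Z_{I,l})(f)+\langle f,g_I\rangle .$$

We bound the four terms in $\ell^2(S)$. By Minkowski's inequality and (3.2), the first has norm at most $CM^{P_1}2^{(J+L)/2}\|Ae\|_Y$.

For the other three we use Schur's test: a matrix whose absolute row and column sums are at most $\eta$ has norm at most $\eta$ on $\ell^2$. The matrix of the second term has entries bounded by $C/M$, with at most $CKM^\alpha$ nonzero entries in each row and column. Its norm is at most $CKM^{\alpha-1}$. The matrix of the third term has norm at most $CK/M$ by Proposition 3.2.

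For the fourth term, we have $\|g_I\|_{L^\infty}\le C2^j$ and, by (3.7), $\|g_I\|_{L^1}\le C2^{-j}M^{-2/(1-\alpha)}$. Hence $\|g_I\|_{L^2}\le CM^{-1/(1-\alpha)}$. If $I'$ has level $j'$, Hölder's inequality gives

$$|\langle\psi_{I'},g_I\rangle|\le C\min\{2^{-|j-j'|},\,M^{-1/(1-\alpha)}\}.$$

This entry vanishes unless $|x_I-x_{I'}|\le CM2^{-\min(j,j')}$. Once one index and the level of the other are fixed, thinness leaves at most $CK(M2^{|j-j'|})^\alpha$ choices in $S$. The row and column sums are thus at most

$$CKM^\alpha\sum_{d\ge0}2^{\alpha d}\min\{2^{-d},M^{-1/(1-\alpha)}\}\le CKM^{\alpha-1}.$$

Altogether,

$$\|e\|_2\le CM^{P_1}2^{(J+L)/2}\|Ae\|_Y+CKM^{\alpha-1}\|e\|_2 .$$

By (3.3) the last coefficient is at most $C/C_0$. We take $C_0$ large enough to make it at most $1/2$. Since $M$ and $2^L$ are then bounded by $C_*$, the claim follows. ∎

## 4 ΨDONet-C: formulation and theoretical results

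The preceding proof discards the blocked lines, which requires knowing the support. We now show that a network can do without this knowledge.

### 4.1 A network with a clipped correction

The parameters of the architecture are an integer $L_2$, finite filters $\Lambda^{(t,l)}$, weights $D^{(t)}_l$, and thresholds $\zeta_n,\gamma_n$. The index $l$ runs over a finite set of hidden channels. Starting from $w^{(0)}=0$, block $n$ computes, for $I=(j,k,t)\in\mathcal I_J$,

$$\begin{aligned}
c^{(i)}_\nu&=\big\langle R_\Gamma^*(m-Aw^{(n)}),\Phi_{i,\nu}\big\rangle,\\
z_{I,l}&=2^j\sum_\nu\Lambda^{(t,l)}_\nu\,c^{(j+L_2)}_{2^{L_2}k+\nu},\\
w^{(n+1)}_I&=S_{\gamma_n}\Big(w^{(n)}_I+\sum_lD^{(t)}_l\big(z_{I,l}-S_{\zeta_n}(z_{I,l})\big)\Big).
\end{aligned} \tag{4.1}$$

The first line takes the low-pass subbands of the backprojected residual, on grids at most $2^{L_2}$ times finer than the image. The second is a convolution followed by downsampling. In the third, $\mathrm{Id}-S_{\zeta_n}$ clips each channel to $[-\zeta_n,\zeta_n]$ before the channels are combined.

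As in the operator-based ΨDONet of [4], each block applies the normal operator once and otherwise uses finite convolutions, resampling and soft thresholding. Here, however, the correction acts on the residual and has a hidden nonlinearity. The filters are shared by all positions, levels and blocks.

### 4.2 On the size of the filters

The function $G$ is not compactly supported, and the kernel $\kappa$ decays slowly. On thin vectors, finite filters nevertheless suffice.

**Lemma 4.1.** *Let $0<\alpha<1$. For every integer $L_1\ge1$ there is a linear combination $H$ of the functions $\Phi_{L_1,\nu}$, $|\nu|\le C4^{L_1}$, with the following property. Put $H_{i,\nu}=4^iH(2^i\cdot-\nu)$. For all $i,\nu,J$, all $e\in\Sigma_J(K,\alpha)$ and all compactly supported $v\in L^2$,*

$$\big|\langle Ae,R_\Gamma H_{i,\nu}\rangle_Y-\langle W^*e,G_{i,\nu}\rangle\big|\le CK2^{-L_1}\|e\|_\infty, \tag{4.2}$$

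$$\|R_\Gamma H_{i,\nu}\|_Y\le C2^{i/2},\qquad |\langle R_\Gamma v,R_\Gamma H_{i,\nu}\rangle_Y|\le C\|v\|_{L^2}. \tag{4.3}$$

The proof is in Appendix B.

### 4.3 The main convergence result

**Theorem 4.2.** *Let $r\ge1$, $0<\Gamma<\pi/2$, $0<\alpha<1$ and $K\ge1$. There is a network (4.1), with at most $C_*$ filter weights, with $2^{L_2}\le C_*$, and with thresholds $\zeta_n=2^{-n}\zeta_0$ and $\gamma_n=2^{-n-2}$, for which the following holds at every resolution $J$.*

*Let $u^\dagger\in L^2(\mathbb R^2)$ be compactly supported, and let $m=R_\Gamma u^\dagger+\epsilon$ with $\|\epsilon\|_Y\le\delta$. Let $w^\dagger\in\Sigma_J(K,\alpha)$ with $\|w^\dagger\|_\infty\le1$, and put*

$$\Delta=C_*\big(2^{J/2}\delta+\|u^\dagger-W^*w^\dagger\|_{L^2}\big).$$

*Then, for every $N\ge0$ with $2^{-N}\ge\Delta$,*

$$\operatorname{supp}w^{(N)}\subset\operatorname{supp}w^\dagger,\qquad \|w^{(N)}-w^\dagger\|_\infty\le2^{-N}. \tag{4.4}$$

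*In particular, if $0<\Delta\le1$, the error after $\lfloor\log_2(1/\Delta)\rfloor$ blocks is at most $2\Delta$.*

*Proof.* **Choice of the weights.** Use the channels $\mathcal L$ and the weights $D_l$ of Section 3.3. Apply Lemma 4.1 with $2^{L_1}=M^{P_1+1}$, put $L_2=L+L_1$, and define the filters by

$$\sum_nB_nH_{L,(n,l)}=\sum_\nu\Lambda_\nu^{(t,l)}\Phi_{L_2,\nu}.$$

Their number and sizes are polynomial in $M$, hence at most $C_*$. By dilation and translation,

$$z_{I,l}=\langle m-Aw^{(n)},R_\Gamma h_{I,l}\rangle_Y,\qquad h_{I,l}=\sum_{n'}B_{n'}H_{j+L,\,2^Lk+(n',l)} .$$

Set $\zeta_0=C_1M$, with $C_1$ specified below.

**The hidden channels.** We prove (4.4) by induction. It holds at step $0$. Assume it at step $n<N$, and put

$$E=2^{-n},\qquad e=w^\dagger-w^{(n)},\qquad f=W^*e .$$

Then $\|e\|_\infty\le E$, and $e$ is supported in the thin set $S=\operatorname{supp}w^\dagger$. Fix $I=(j,k,t)\in\mathcal I_J$ and let

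$$\epsilon_{I,l}=\langle m-Aw^\dagger,R_\Gamma h_{I,l}\rangle_Y .$$

By (3.5) and (4.2),

$$|z_{I,l}-Z_{I,l}(f)|\le CKE/M+|\epsilon_{I,l}|. \tag{4.5}$$

Since $m-Aw^\dagger=R_\Gamma(u^\dagger-W^*w^\dagger)+\epsilon$, the bounds (4.3) allow us to choose the constant in $\Delta$ so that

$$\sum_l|D_l|\,|\epsilon_{I,l}|\le\Delta/8\le E/8. \tag{4.6}$$

This is the only property of the noise that we use.

Write $\mathcal T=\mathrm{Id}-S_{\zeta_n}$ and $F_l=F_{I,l}(f)$. By (3.4),

$$\Big|e_I-\sum_lD_l\mathcal Tz_{I,l}\Big|\le\sum_{n'}|\mu_{n'}e_{I+n'}|+\sum_l|D_l||F_l-\mathcal TF_l|+\sum_l|D_l||\mathcal TF_l-\mathcal Tz_{I,l}|. \tag{4.7}$$

The first sum has at most $CKM^\alpha$ nonzero terms, so it is at most $CKM^{\alpha-1}E$.

**The bias caused by clipping.** Split $f=f'+f''$, where $f'$ contains the levels $i$ with $2^i<M2^j$. By (2.6), $\|f'\|_{L^\infty}\le CM2^jE$. Since $\|g_{I,l}\|_{L^1}\le C2^{-j}$, we obtain

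$$|F_{I,l}(f')|\le C_1ME=\zeta_n,$$

and this fixes $C_1$ independently of $M$. It follows that

$$|F_l-\mathcal TF_l|=(|F_l|-\zeta_n)_+\le|F_{I,l}(f'')|.$$

Set $\mu_0=1$. The definition of $g_{I,l}$ gives

$$\sum_l|D_l||g_{I,l}|\le C2^j\sum_{n'=0}^{rM}|\mu_{n'}|\mathbf 1_{Q_{n'}}$$

for suitable squares $Q_{n'}$ of side $C2^{-j}$. By (2.6), the second sum in (4.7) is therefore at most

$$C2^j\sum_{2^i\ge M2^j}K2^{\alpha(i-j)}2^{-i}E\le CKM^{\alpha-1}E .$$

**The outliers.** In the third sum of (4.7), use $|\mathcal T|\le\zeta_n$ on the blocked lines. By (3.7) they contribute at most $C\zeta_nM^{-2}\le CE/M$.

On the other lines, use that $\mathcal T$ is 1-Lipschitz. By Proposition 3.2, (4.5) and (4.6), they contribute at most $CKE/M+E/8$.

**Thresholding.** Collecting the estimates and taking $C_0$ large in (3.3),

$$\Big|w_I^{(n)}+\sum_lD_l\mathcal Tz_{I,l}-w_I^\dagger\Big|\le CKM^{\alpha-1}E+\frac E8\le\frac E4=\gamma_n .$$

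If $w_I^\dagger=0$, the last thresholding in (4.1) returns zero. In any case it moves its argument by at most $E/4$, so $|w_I^{(n+1)}-w_I^\dagger|\le E/2$. This completes the induction. ∎

The same weights handle Gaussian noise, which is the setting of the loss considered in [4].

**Corollary 4.3.** *Let $m=Aw^\dagger+\epsilon$, where $\epsilon$ is Gaussian white noise on $Y$ of level $0<\sigma\le1$. There is a depth $N$, independent of $w^\dagger$, such that for all $w^\dagger\in\Sigma_J(K,\alpha)$ with $\|w^\dagger\|_\infty\le1$,*

$$\mathbb E\|w^{(N)}-w^\dagger\|_2^2\le C_*\,\sigma^22^J\big(J+\log(1/\sigma)\big)\max\{1,\|w^\dagger\|_0\}.$$

*Proof.* There are at most $C_*4^J$ variables $\epsilon_{I,l}$. By (4.3) they are centered Gaussians with standard deviation at most $C_*\sigma2^{J/2}$. Put

$$\Delta=C_*\sigma2^{J/2}\big(J+\log(1/\sigma)\big)^{1/2},\qquad N=\max\{0,\lfloor\log_2(1/\Delta)\rfloor\}.$$

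For a large enough constant, a union bound shows that the first inequality in (4.6) holds for all $I$, except on an event of probability at most $C_*4^{-J}\sigma^2$.

Outside that event, (4.4) bounds the squared error by $4\Delta^2\|w^\dagger\|_0$. On that event, clipping still gives $\|w^{(N)}\|_\infty\le C\sum_n\zeta_n\le C_*$, so the squared error is at most $C_*4^J$. Taking expectations proves the claim. ∎

**Remark 4.4.** These rates cannot be substantially improved by measuring all angles. By (2.4), zero and $c2^{J/2}\delta$ times a wavelet of level $J-1$ are indistinguishable at noise level $\delta$.

For white noise with $\sigma2^{J/2}\le1$, give $s$ coefficients of level $J-1$ the values $\pm\sigma2^{J/2}$. Changing one sign moves the full data by at most $C\sigma$. Assouad's lemma [21, Chapter 2] then bounds the worst-case risk of every estimator from below by $cs\sigma^22^J$, even if the support is known.

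## 5 Comparison with sparse regularization

We consider the penalties

$$\mathcal P(w)=\sum_{I=(j,k,t)}2^{\beta qj}|w_I|^q,\qquad q>0,\quad -1<\beta<r+1-\frac2q. \tag{5.1}$$

They include the $\ell^1$ norm of [4] when $r\ge2$, the weighted $\ell^1$ norm of [1] (where $\beta=-1/2$) for every $r$, and a range of nonconvex penalties.

**Theorem 5.1.** *Fix a penalty (5.1). There are $s_0\in\mathbb N$ and $c>0$, depending only on $r,\Gamma,q,\beta$, with the following property. For every $0<\vartheta<r$ and all sufficiently large $J$, there are $w^\dagger\in\mathbb R^p$ and $m\in Y$ with*

$$\|w^\dagger\|_0\le s_0,\qquad\|w^\dagger\|_\infty\le1,\qquad\|m-Aw^\dagger\|_Y\le C_\vartheta2^{-(\vartheta+1/2)J},$$

*such that:*

1. *For every $\lambda>0$, every global minimizer $\tilde w$ of $\|Aw-m\|_Y^2+\lambda\mathcal P(w)$ satisfies $\|\tilde w-w^\dagger\|_\infty\ge c$.*
2. *If $r\ge2$ and $\mathcal P=\|\cdot\|_1$, every iterate of every scheme (2.5) satisfies $\|w^{(n)}-w^\dagger\|_\infty\ge c$.*
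3. *The network of Theorem 4.2, with $K=s_0$, $\alpha=1/2$ and $O(J)$ blocks, has $\ell^2$ error $O(2^{-\vartheta J})$.*

*Proof.* **An invisible wave packet.** Choose a nonzero, even, nonnegative $\omega\in C_c^\infty(\mathbb R^2\setminus\mathcal C)$. Let $\hat h_0$ be the positive multiple of $\omega\hat\Psi^{(\mathrm d)}$ for which $\|h_0\|_{L^2}=1$. Then $h_0$ is a real Schwartz function with $R_\Gamma h_0=0$. The normalization is possible, and $c_0=\langle h_0,\Psi^{(\mathrm d)}\rangle>0$, because the analytic function $\hat\Psi^{(\mathrm d)}$ does not vanish on any open set.

Put $j_0=\lceil(1-\vartheta/r)J\rceil$, so that $1\le j_0<J$ for large $J$. With $x_0=(\frac12,\frac12)$, define

$$h=2^{j_0}h_0\big(2^{j_0}(\cdot-x_0)\big),\qquad\bar w=Wh,\qquad I_0=(j_0,2^{j_0}x_0,\mathrm d).$$

Then $\bar w_{I_0}=c_0$ and $\|\bar w\|_\infty\le1$.

For an index $I$ of level $j$, write $d=j-j_0$ and $\rho_I=2^{\min(j,j_0)}|x_I-x_0|$. For every $n_0$,

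$$|\langle h,\psi_I\rangle|\le C_{n_0}(1+\rho_I)^{-n_0}\begin{cases}2^{-(r+1)d},&d\ge0,\\2^{d},&d<0.\end{cases} \tag{5.2}$$

The first case follows from Taylor's formula and the vanishing moments. The second follows from $|\psi_I|\le C2^j$ and the decay of $h_0$.

**Its data are small.** Since $R_\Gamma h=0$, we have $\|A\bar w\|_Y=\|R_\Gamma(h-W^*\bar w)\|_Y$. By (5.2), the part of $h$ at level $j\ge J$ has $L^2$ norm at most $C2^{-r(j-j_0)}$. By (2.4), these levels contribute at most

$$C2^{-J/2}2^{-r(J-j_0)}\le C2^{-(\vartheta+1/2)J}.$$

The remaining terms of $h-W^*\bar w$ have level less than $J$ and vanish on $\Omega$. Each basis function has $\|R_\Gamma\psi_I\|_Y\le C$, so they contribute at most

$$C2^J\int_{\mathbb R^2\setminus\Omega}|h|\le C_{n_0}2^{J-n_0j_0}.$$

Choosing $n_0$ large in terms of $\vartheta$ and $r$ gives $\|A\bar w\|_Y\le C_\vartheta2^{-(\vartheta+1/2)J}$.

**Its penalty is concentrated.** By (5.2), the sum of $2^{\beta qd}|\bar w_I|^q$ over level $j_0+d$ is at most

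$$C2^{(\beta q+2-q(r+1))d}\quad(d\ge0),\qquad C2^{q(\beta+1)d}\quad(d<0),$$

where $C$ may now depend on $q$. Restricting the sum to $\rho_I>\rho$ gains a factor $1/\rho$. By (5.1), these bounds are summable over $d\in\mathbb Z$.

Let $w^\dagger$ be the restriction of $\bar w$ to the indices with $|d|\le\rho$ and $\rho_I\le\rho$. Put $z=w^\dagger-\bar w$ and $\eta=c_0/6$. For $\rho$ large enough, independently of $J$ and $\vartheta$,

$$\mathcal P(z)\le2^{\beta qj_0}\eta^q .$$

The vector $w^\dagger$ has at most $s_0=s_0(\rho)$ nonzero entries, and $w^\dagger_{I_0}=c_0$. Set $m=Az$. Then $\|m-Aw^\dagger\|_Y=\|A\bar w\|_Y$, as required.

**Conclusion.** Comparing the objective at $\tilde w$ and at $z$ gives $\mathcal P(\tilde w)\le\mathcal P(z)$. Hence $|\tilde w_{I_0}|\le\eta$, which proves the first claim with $c=c_0/2$.

For the second claim we have $\|z\|_1\le\eta$. The gradient step in (2.5) fixes $z$ and is nonexpansive, and $S_\gamma$ is the proximal map of $\gamma\|\cdot\|_1$. Therefore

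$$\|w^{(n+1)}-z\|_2^2\le\|w^{(n)}-z\|_2^2+2\gamma_n\big(\|z\|_1-\|w^{(n+1)}\|_1\big).$$

If $\|w^{(n+1)}\|_1\ge\|z\|_1$, the distance to $z$ does not increase. Otherwise that distance is at most $2\eta$. By induction $\|w^{(n)}-z\|_2\le2\eta$ for all $n$, so $\|w^{(n)}\|_2\le3\eta=c_0/2$.

The third claim follows from Theorem 4.2, because $w^\dagger\in\Sigma_J(s_0,1/2)$. ∎

**Remark 5.2.** By Theorem 3.3(ii), unregularized least squares amplifies the noise by at most $C2^{(r+1/2)J}$. Since $\vartheta$ can be arbitrarily close to $r$, none of the penalties (5.1) improves this exponent on $s_0$-sparse images. The network reduces it to $1/2$.

## 6 Conclusions

We have shown that a CNN with a fixed finite set of weights can recover the wavelet coefficients of an image, including those that carry invisible edges, at the rate available with full-angle data. This holds when the coefficients are located on a set of dimension less than one, and the corresponding stability estimate fails at dimension one. The comparison with ISTA shows that changing an unrolled iteration can improve the stability of the reconstruction exponentially, beyond any gain in speed of convergence.

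The results have definite limits. They concern the existence of good weights and do not analyze training. The constants are polynomial in $K$ but large, and we make no numerical claims. The data are continuous in angle and detector position, and the angular range is centered on a coordinate axis, as in [4]. The separation from unweighted $\ell^1$ regularization requires $r\ge2$, and we do not know whether the original ΨDONet can match Theorem 4.2 without hidden channels. Finally, curved edges have dimension one. By Theorem 3.3(ii), a comparable guarantee for them must use more than a dimension bound on the wavelet support.

## Appendix A. Proof of Theorem 3.3(ii)

Let $e\in\mathbb R^p$ and write $W^*e=\sum_\nu c_\nu\Phi_{J,\nu}$. The sequence $c$ is supported in $|\nu|\le C2^J$. A sequence with such a support is recovered from its horizontal difference by summing at most $C2^J$ terms along a row, which increases the $\ell^2$ norm by a factor at most $C2^J$. Doing this $r$ times and applying Lemma 3.1,

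$$\|e\|_2=\|c\|_2\le C2^{rJ}\|\nabla^rc\|_2\le C2^{(r+1/2)J}\|Ae\|_Y .$$

For the lower bound, fix $\omega\in C_c^\infty(0,1)$ with $\omega=1$ on $[\frac14,\frac34]$. Put $j=J-1$ and $v_n=\omega(2^{-j}n)$. Let $e$ have the entry $v_n$ at $(j,(n,0),\mathrm v)$ and vanish elsewhere. Its anchors lie on a horizontal line, so its support is $(3,1)$-thin. Moreover

$$\|e\|_2\ge c2^{J/2},\qquad\|\nabla^rv\|_2\le C2^{-rJ}2^{J/2}.$$

With $\hat v(\xi_1)=\sum_nv_ne^{-\mathrm in\xi_1}$, formula (2.1) gives

$$\|Ae\|_Y^2=\frac{2^{-j}}{2\pi}\int_{\mathbb R}|\hat v(\xi_1)|^2|\hat\phi(\xi_1)|^2\int_{|\xi_2|\le|\xi_1|\tan\Gamma}\frac{|\hat\psi(\xi_2)|^2}{|\xi|}\,d\xi_2\,d\xi_1 .$$

For $|\xi_1|\le\pi$, the inner integral is at most $C|\xi_1|^{2r}$, because $|\hat\psi(\xi_2)|\le C|\xi_2|^r$. For $|\xi_1|>\pi$ it is bounded, and we periodize in $\xi_1$ using (2.2). Hence

$$\|Ae\|_Y^2\le C2^{-J}\int_{-\pi}^\pi|\xi_1|^{2r}|\hat v(\xi_1)|^2d\xi_1\le C2^{-J}\|\nabla^rv\|_2^2\le C2^{-2rJ}.$$

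Thus $\|e\|_2/\|Ae\|_Y\ge c2^{(r+1/2)J}$. ∎

## Appendix B. Proof of Lemma 4.1

**Construction.** Define $H^0$ by $\hat H^0=|\xi|\hat G/(2\pi)$. It is a real Schwartz function of mean zero. By (2.1) and scaling,

$$\big\langle R_\Gamma f,R_\Gamma[4^iH^0(2^i\cdot-\nu)]\big\rangle_Y=\langle f,G_{i,\nu}\rangle .$$

The kernel of the orthogonal projection onto $V_{L_1}$ is bounded by $C4^{L_1}$, vanishes at distances larger than $C2^{-L_1}$, and reproduces constants. The projection of $H^0$ therefore differs from $H^0$ by at most $C2^{-L_1}(1+|x|)^{-4}$.

Discard from this projection the terms with $|\nu|_\infty>4r\,4^{L_1}$. Their sum is supported in $|x|\ge2^{L_1}$ and is bounded by $C(1+|x|)^{-5}$. Finally, add a multiple of $\Phi\in V_{L_1}$, with coefficient $O(2^{-L_1})$, to restore the zero mean. The resulting function $H$ has the stated form, and $g=H-H^0$ satisfies

$$\int g=0,\qquad|g(x)|\le C2^{-L_1}(1+|x|)^{-4}.$$

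**Proof of (4.3).** Uniformly in $L_1$, we have $|\hat H(\xi)|\le C|\xi|$ and $\|H\|_{L^2}\le C$. Thus

$$\int|\hat H|^2\big(|\xi|^{-1}+|\xi|^{-2}\big)d\xi\le C .$$

Since $|\hat H_{i,\nu}(\xi)|=|\hat H(2^{-i}\xi)|$, both bounds follow from (2.1) and the Cauchy–Schwarz inequality.

**Proof of (4.2).** Normalize so that $\|e\|_\infty\le1$ and $|g(x)|\le(1+|x|)^{-4}$. Put $g_{i,\nu}=4^ig(2^i\cdot-\nu)$, and let $f_j$ be the level-$j$ part of $W^*e$. It suffices to show that

$$\sum_j|\langle\kappa*f_j,g_{i,\nu}\rangle|\le CK .$$

Suppose first that $j\ge i$. From $\kappa\le1/|x|$ we get $|\kappa*g_{i,\nu}(x)|\le C2^i(1+|2^ix-\nu|)^{-1}$. Decomposing the plane into dyadic annuli around $2^{-i}\nu$ and using (2.6),

$$|\langle f_j,\kappa*g_{i,\nu}\rangle|\le C2^i\sum_{d\ge0}2^{-d}K2^{\alpha(j-i+d)}2^{-j}\le CK2^{-(1-\alpha)(j-i)}.$$

Suppose now that $j<i$. By homogeneity, $\kappa*\psi_I=U(2^j\cdot-k)$ with $U=\kappa*\Psi^{(t)}$. The $L^{3/2}$ norm of $\kappa$ on a ball of fixed radius centered at $x$ is at most $C/(1+|x|)$. Hölder's inequality and (2.3) therefore give, for $|y|\le1$,

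$$|U(x)|\le\frac C{1+|x|},\qquad|U(x+y)-U(x)|\le\frac{C|y|^{\sigma_0}}{1+|x|}.$$

By thinness and $\alpha<1$, the sum of $(1+|2^jx-k|)^{-1}$ over the level-$j$ indices in $\operatorname{supp}e$ is at most $CK$. Consequently, for all $x,y$,

$$|\kappa*f_j(x+y)-\kappa*f_j(x)|\le CK(2^j|y|)^{\sigma_0}.$$

Since $g$ has mean zero, it follows that $|\langle\kappa*f_j,g_{i,\nu}\rangle|\le CK2^{-\sigma_0(i-j)}$. Summing the two geometric series completes the proof. ∎
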